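# When Is the Generalizability Score Optimal? Exact Minimax Risk for Data-Driven Subpopulation Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a source and a target population overlap poorly, a treatment effect is often generalized to only part of the target. Chen, Chen and Yu (2021) gave the efficiency bound for a fixed subset and showed that a cut-off on their generalizability score minimizes it. In practice the subset is chosen from a menu of candidates after the data are seen. We derive the exact asymptotic minimax risk of this joint problem, over all selection rules and all estimators, for every menu whose VC dimension is of smaller order than the sample size. A rule that ignores the outcomes attains it. We then find the best menu of each size in closed form. Finally, we give necessary and sufficient conditions for the cut-off rule to remain optimal, in terms of the size of the menu, its VC dimension, or the number of leaves of a decision tree.

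*Keywords:* Average treatment effect; Decision tree; Generalizability; Minimax risk; Overlap.

## 1. Introduction

A study says little about members of a target population who resemble none of its participants. A standard response is to estimate the average treatment effect (ATE) on a better supported subpopulation. Crump et al. (2009) found the subset of a single population with the smallest efficiency bound. Chen, Chen and Yu (2021), henceforth CCY, solved the corresponding problem for generalization. Their Theorem 1 bounds the variance of regular asymptotically linear estimators on a fixed subset $B$ by a quantity $V(B)$. Their Theorem 2 shows that $V(B)$ is minimized by a sublevel set of a generalizability score.

Applied work rarely fixes the subset in advance. Khan and Ugander (2022) trim on an estimated, outcome-dependent score and prove asymptotic normality for the resulting estimand. Traskin and Small (2011) describe the subset by a tree, and Parikh et al. (2025) and Liu et al. (2026) search over trees for a small estimated variance. Where these works compare precision, they do so one subset at a time. They do not bound what a rule for *choosing* the subset can achieve. The question is not a formality: Aronow (2016) showed that an estimand allowed to adapt freely to the data can be estimated faster than the parametric rate.

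This paper determines what such rules can achieve. Suppose the conditional average treatment effect (CATE) is known in advance up to a weighted mean squared error $k/n$, where $k\to\infty$.

- Theorem 1 gives the exact minimax risk for any regular menu of subsets. The bound of CCY is the case of a menu with one member.
- Theorem 2 finds the best menu with $N$ members. The answer depends on $N$ through $\tau=k/(k+N)$, and the optimal subset of CCY is the case $\tau=1$.
- Theorem 3 shows that the cut-off rule cannot be improved if and only if $N=o(k)$. For menus of VC dimension $L$ the condition is $L=o(\log k)$. For trees with $m$ leaves in $d$ dimensions it is $m(\log m)^{d-1}=o(k)$. If the CATE is instead restricted by Sobolev smoothness $\beta$, the condition for trees is $m=o(n^{1/(2\beta+1)})$ in every dimension.

To our knowledge these results are new, but several ingredients are borrowed. Our neighborhoods follow the structure-agnostic framework of Balakrishnan et al. (2023). The shrinkage estimator and Gaussian prior are modeled on Pinsker (1980). The lower bound adapts the van Trees argument (Gill and Levit, 1995), together with the fact that selection does not alter a posterior (Dawid, 1994). Randomization as protection against a worst-case response is familiar from experimental design (Wu, 1981; Kallus, 2020; Harshaw et al., 2019). The variance of weighted ATEs is studied by Crump et al. (2006) and Li et al. (2018), and Poirier and Słoczyński (2024) interpret weights as inclusion probabilities. Our tree constructions use the Haar systems of Roth (1954) and the random signs of Bakhvalov (1959).

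Section 2 sets up the problem and Section 3 states the results. Section 4 works through an example, and Section 5 discusses limitations. All proofs are in the Supplementary Materials that follow.

## 2. Preliminaries

### 2.1 Notations and assumptions

We observe $n$ independent units with covariates $X\in\mathcal X\subset\mathbb R^d$ and an indicator $S$, equal to 1 in the source and 0 in the target. Source units also have a binary treatment $A$ and an outcome $Y=Y(A)$. Fix a reference law $P_0$, which may be thought of as a preliminary fit. Unless marked otherwise, all quantities refer to $P_0$.

Write $\rho(x)=\mathbb P(S=1\mid X=x)$ and $\pi(x)=\mathbb P(A=1\mid X=x,S=1)$. Let $\mu_a(x)$ and $\sigma_a^2(x)$ be the conditional mean and variance of $Y$ in source arm $a$, and put $\theta=\mu_1-\mu_0$. Let $q=\mathbb P(S=0)>0$, and let $\mathbb P_T$ and $\mathbb E_T$ refer to the target law of $X$.

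**Assumption 1** (Identification). Treatment is unconfounded given $X$ in the source, and the two populations have the same CATE.

**Assumption 2** (Overlap). For some $c>0$, $c\le\pi\le1-c$ and $\rho\ge c$.

**Assumption 3** (Moments). For some $c>0$, $\sigma_a^2\ge c$ and $\mathbb E\{(Y-\mu_a)^4\mid X,A=a,S=1\}\le1/c$.

The first two assumptions are those of CCY. The third is an added regularity condition. The generalizability score is

$$\kappa=\frac{1-\rho}{\rho}\,v,\qquad v=\frac{\sigma_1^2}{\pi}+\frac{\sigma_0^2}{1-\pi}.$$

A set $B$ has *coverage* $p_B=\mathbb P_T(B)$ and contains $n_B$ target units. Put $q_B=qp_B$. As in CCY, the estimand under a law $P$ with CATE $\theta_P$ is

$$\tilde\theta_B=\frac1{n_B}\sum_{i=1}^n(1-S_i)1_B(X_i)\theta_P(X_i),$$

taken to be zero if $n_B=0$. Their efficiency bound is $V(B)=V(B,B)$, where

$$V(B,B')=\frac{\mathbb E_T[\kappa 1_{B\cap B'}]}{q\,p_Bp_{B'}}.$$

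### 2.2 Data-driven selection

Let $\|f\|^2=\mathbb E[\rho f^2/v]$, with inner product $\langle\cdot,\cdot\rangle$. Fix sequences

$$k=k_n\to\infty,\qquad\epsilon_n\to0,\qquad k\log n=o(n\epsilon_n^2).$$

The model $\mathcal P_n$ consists of the laws $P$ that satisfy Assumption 1 and the following conditions. Here $\ell$ is the density of $X$ under $P$ relative to $P_0$.

- **(N1)** $n\|\theta_P-\theta\|^2\le k$.
- **(N2)** The functions $\ell-1$, $\rho_P-\rho$, $\pi_P-\pi$, $\mu_{a,P}-\mu_a$ and $\sigma^2_{a,P}-\sigma_a^2$ are bounded by $\epsilon_n$ in absolute value.
- **(N3)** $(\|\rho_P-\rho\|+\|\pi_P-\pi\|)(\|\mu_{0,P}-\mu_0\|+\|\mu_{1,P}-\mu_1\|)\le\epsilon_n/\sqrt n$.

Condition (N3) is the usual product rate for doubly robust estimation. Classical local minimax theory corresponds to slowly growing $k$, but we allow any $k=o(n/\log n)$.

A *menu* $\mathcal B_n$ is a countable family of measurable subsets of $\mathcal X$. A *procedure* reports a set $\hat B\in\mathcal B_n$ and an estimate $\hat\theta$. Both may depend on all the data, outcomes included, and on external randomization. We study

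$$\mathcal R_n(\mathcal B_n)=\inf_{(\hat B,\hat\theta)}\ \sup_{P\in\mathcal P_n}\ n\,\mathbb E_P(\hat\theta-\tilde\theta_{\hat B})^2.$$

A sequence of menus is *regular* if its coverages are bounded away from zero and it picks out at most $e^{o(n)}$ subsets of any $n$ points. By Sauer's lemma, VC dimension $o(n)$ suffices for the second requirement.

## 3. Methodology

### 3.1 Efficiency bound for a menu

Let $Q$ put probabilities $Q_1,\dots,Q_r$ on finitely many sets $B_1,\dots,B_r\in\mathcal B$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the matrix $\{\sqrt{Q_iQ_j}\,V(B_i,B_j)\}$. Define

$$U(Q,\nu)=k\nu^2+\sum_j\big(\sqrt{\lambda_j}-\nu\big)_+^2,\qquad W(\mathcal B,k)=\inf_Q\inf_{\nu>0}U(Q,\nu).$$

**Theorem 1.** *Suppose Assumptions 1–3 hold. For every regular sequence of menus,*

$$\mathcal R_n(\mathcal B_n)=W(\mathcal B_n,k)+o(1).$$

*This risk is attained, up to $o(1)$, by drawing $\hat B$ independently of the data.*

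For a single set, $W=V(B)\,k/(k+1)\to V(B)$. This is the bound of CCY in minimax form, with no restriction on the estimator. For a larger menu, the cross terms $V(B,B')$ matter as well.

The attaining estimator has the form

$$\hat\theta=\frac1{n_B}\sum_{i=1}^n\big\{(1-S_i)1_B(X_i)\theta(X_i)+q_B\,g_B(X_i)Z_i\big\},\tag{1}$$

with $\hat\theta=0$ if $n_B=0$, where

$$Z=\frac S{v(X)}\left\{\frac{A(Y-\mu_1(X))}{\pi(X)}-\frac{(1-A)(Y-\mu_0(X))}{1-\pi(X)}\right\}.$$

The choice $g_B=a_B:=\kappa1_B/q_B$ gives the augmented inverse probability weighted estimator. The optimal $g_B$ shrinks $a_B$ along directions in which the randomly drawn sets differ from one another.

CCY avoid outcomes at the selection stage in order to protect objectivity. Theorem 1 shows that this costs nothing in minimax risk under homoscedasticity. In that case the optimal $Q$ depends only on $k$ and on the law of $(X,S,A)$.

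### 3.2 Generalizability score and the best menu of a given size

From now on the target law of $X$ is atomless. Fix a closed interval $\mathcal I\subset(0,1]$ of acceptable coverages, possibly a single point. A sequence of menus is *admissible* if $\sup_{B\in\mathcal B_n}\operatorname{dist}(p_B,\mathcal I)\to0$. For measurable $w:\mathcal X\to[0,1]$ and $\tau\in[0,1]$, put

$$V_\tau(w)=\frac{\mathbb E_T[\kappa\{\tau w+(1-\tau)w^2\}]}{q\,(\mathbb E_Tw)^2},\qquad V_\tau^*=\min_{\mathbb E_Tw\in\mathcal I}V_\tau(w).$$

Then $V_1^*$ is the smallest value of $V(B)$ with $p_B\in\mathcal I$, which is the optimum in Theorem 2 of CCY.

**Theorem 2.** *Suppose Assumptions 1–3 hold. Let $N=N_n$ satisfy $\log N=o(n)$ and $k/(k+N)\to\tau\in[0,1]$.*

*(a) Every admissible sequence of menus with at most $N$ sets has $\liminf\mathcal R_n\ge V_\tau^*$. Some such sequence has $\mathcal R_n\to V_\tau^*$.*

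*(b) If $\tau<1$, every minimizer in $V_\tau^*$ equals, $\mathbb P_T$-almost surely and for some $\gamma>0$,*

$$w_\gamma(x)=\min\left\{1,\ \frac{\{\gamma/\kappa(x)-\tau\}_+}{2(1-\tau)}\right\}.\tag{2}$$

*If its coverage is interior to $\mathcal I$, then $\gamma$ can be taken to satisfy*

$$\gamma=\frac{2\,\mathbb E_T[\kappa\{\tau w_\gamma+(1-\tau)w_\gamma^2\}]}{\mathbb E_Tw_\gamma}.\tag{3}$$

The score therefore still ranks individuals, but the cut-off widens into a band. Scores below $\gamma/(2-\tau)$ are always kept, and scores above $\gamma/\tau$ are always dropped. The sets of the optimal menu differ only within the band, and the estimator is (1) with $q_Bg_B=\kappa\{\tau1_B+(1-\tau)w_\gamma\}$.

As $\tau\to1$ the band closes, and (3) becomes the equation $\gamma=2\,\mathbb E_T(\kappa\mid\kappa\le\gamma)$ of CCY. At $\tau=0$, $V_\tau(w)$ is the familiar variance of a weighted ATE.

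### 3.3 When the cut-off rule is optimal

**Assumption 4** (Nontrivial cut-off). The value $V_1^*$ is attained by $B_\gamma=\{\kappa\le\gamma\}$, with coverage $p\in\mathcal I$, where $\gamma$ is interior to the support of $\kappa(X)$ in the target.

Reporting $B_\gamma$ has limiting risk $V_1^*$. We call the cut-off rule *unimprovable* within a type of menu if $\liminf\mathcal R_n\ge V_1^*$ for every admissible sequence of that type.

An *$m$-leaf tree set* is a union of leaves of a binary tree with at most $m$ leaves, whose splits are axis-parallel and at rational points. For trees we keep $d$ fixed and add the following.

**Assumption 5** (Continuous covariates). $X$ has a density on $\mathcal X=[0,1]^d$. The score and the target density $p_t$ are continuous, and $p_t(x_0)>0$ at some interior point with $\kappa(x_0)=\gamma$.

We also consider a smoothness model. For an integer $\beta\ge1$, let $\|\cdot\|_\beta$ be the $L^2$ Sobolev norm of order $\beta$ on $[0,1]^d$. Let $\epsilon_n\to0$ with $\epsilon_n\ge n^{-1/5}$. Define $\mathcal P_n^\beta$ by replacing (N1) with $\|\theta_P-\theta\|_\beta\le1$ and $\ell=1$.

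**Theorem 3.** *Suppose Assumptions 1–4 hold. The cut-off rule is unimprovable*

*(a) among menus with at most $N_n$ sets if and only if $N_n=o(k)$;*

*(b) among menus of VC dimension at most $L_n$ if and only if $L_n=o(\log k)$.*

*Suppose also that Assumption 5 holds and $m=m_n\to\infty$. Among menus of $m$-leaf tree sets, it is unimprovable*

*(c) if and only if $m(\log m)^{d-1}=o(k)$;*

*(d) with $\mathcal P_n^\beta$ in place of $\mathcal P_n$, and $p_t$ of class $C^\beta$ near $x_0$, if and only if $m=o(n^{1/(2\beta+1)})$.*

The "if" statements extend Theorem 2 of CCY from fixed sets to arbitrary data-driven rules. For example, no search through a family of fixed VC dimension can beat $V_1^*$, even if it uses the outcomes. The "only if" statements show that none of these growth conditions can be relaxed.

## 4. An Example

Let $\kappa(X)$ be uniform on $[\kappa_0,\kappa_1]$ in the target. Let $\mathcal I=\{p\}$, and let $\gamma_1$ be the cut-off with coverage $p$. For $0<\tau<1$, put

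$$c_\tau=\frac{\log\{(2-\tau)/\tau\}}{2(1-\tau)}.$$

Viewing (2) as a function of the score, direct integration gives

$$\int_0^\infty w_\gamma\,d\kappa=c_\tau\gamma,\qquad\int_0^\infty\kappa\{\tau w_\gamma+(1-\tau)w_\gamma^2\}\,d\kappa=\frac{c_\tau\gamma^2}2.$$

Take $\gamma=\gamma_1/c_\tau$, and suppose that the band lies inside $[\kappa_0,\kappa_1]$. Then $w_\gamma$ has coverage $p$, and

$$\frac{V_\tau^*}{V_1^*}=\frac{\gamma_1^2/c_\tau-\kappa_0^2}{\gamma_1^2-\kappa_0^2}\le\frac1{c_\tau}.$$

For $N=k$, $4k$ and $10k$, this ratio is below $0.92$, $0.73$ and $0.60$, respectively.

## 5. Discussion

The optimality of the cut-off rule depends on how rich the competing menu is, relative to what is already known about the CATE. Below the thresholds of Theorem 3, no use of the data improves on it. Above them, a rule that never sees the outcomes does better.

The results have limits. They are asymptotic statements about mean squared error for the sample estimand of CCY, and the error is averaged over the random choice of the set. The attaining procedures use the reference law, as is usual in local minimax theory, and we have not studied fitting that law on the same observations. Theorem 3(d) holds the covariate law fixed. At the critical scale we obtain an explicit constant only for menus of a given size. For VC classes and trees we identify the scale but not the constant.

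## Supplementary Materials

### S.1 Notation and tools

Constants $C$ depend only on $P_0$ and the lower bound on coverage. Constants $C_\eta$ may also depend on other quantities held fixed as $n\to\infty$. The functions $\kappa$ and $a_B$ are uniformly bounded, and $\rho/v$ is bounded above and away from zero. Since $\kappa\rho/v=1-\rho$,

$$\langle\kappa g,f\rangle=q\,\mathbb E_T[gf],\qquad\langle a_B,a_{B'}\rangle=V(B,B').$$

Also $\mathbb E(Z\mid X,S,A)=0$ and $\mathbb E(Z^2\mid X)=\rho/v$. We use three published results.

- **(T1)** (Dvoretzky et al., 1951.) On an atomless probability space, let $g_1,\dots,g_r$ be integrable and $0\le w\le1$. Then some set $B$ has $\int_Bg_i=\int wg_i$ for all $i$.
- **(T2)** (Tropp, 2012.) Let $M_i$ be independent positive semidefinite $J\times J$ matrices with $\|M_i\|\le b$ and $\|\sum\mathbb EM_i\|\le a$. For $0<\delta\le1$, $\mathbb P\{\|\sum M_i\|\ge(1+\delta)a\}\le Je^{-\delta^2a/(3b)}$.
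- **(T3)** (Haussler, 1995.) Under any probability measure, a class of VC dimension $L$ has an $\eta$-net in $L^1$ with at most $e(L+1)(2e/\eta)^L$ members.

Given finitely many bounded functions $\phi_l$, we can rotate them by an orthogonal matrix that diagonalizes their Gram matrix. This makes them orthogonal and preserves both $\sum\phi_l\otimes\phi_l$ and $\sum\phi_l(x)^2$. Applied to $\sqrt{Q_i}\,a_{B_i}$, it gives orthonormal functions $e_j$ with

$$G_Q:=\mathbb E_Q(a_B\otimes a_B)=\sum_j\lambda_je_j\otimes e_j,\qquad\sum_j\lambda_je_j(x)^2\le C.\tag{4}$$

### S.2 An upper bound

**Lemma 1.** *Let $Q=Q_n$ be finitely supported on sets with coverage bounded away from zero, and suppose $\sup_x\mathbb E_Qg_B(x)^2\le C$. Draw $B\sim Q$ independently of the data and use (1). Uniformly over $P$ satisfying (N2) and (N3), with $f=\theta_P-\theta$,*

$$n\mathbb E_P(\hat\theta-\tilde\theta_B)^2\le\{1+o(1)\}\big\{\mathbb E_Q\|g_B\|^2+n\mathbb E_Q\langle a_B-g_B,\ell f\rangle^2\big\}+o(1).$$

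*Proof.* Fix $B$. If $n_B>0$, the error is $(nq_B/n_B)\bar\zeta$, where $\bar\zeta$ is the average of

$$\zeta_i=g_B(X_i)Z_i-(1-S_i)1_B(X_i)f(X_i)/q_B.$$

By (N2), $\mathbb E_P\zeta^2\le(1+C\epsilon_n)\|g_B\|^2+C\epsilon_n^2$. With $\Delta_a=\mu_{a,P}-\mu_a$,

$$\mathbb E_P(Z\mid X)=\frac{\rho_P}v\left\{\frac{\pi_P}\pi\Delta_1-\frac{1-\pi_P}{1-\pi}\Delta_0\right\}.$$

Hence $\mathbb E_P\zeta=\langle g_B-a_B,\ell f\rangle+r_B$, where

$$|r_B|\le C\,\mathbb E\big[(1+|g_B|)(|\rho_P-\rho|+|\pi_P-\pi|)(|\Delta_0|+|\Delta_1|)\big].$$

Minkowski's inequality, Cauchy–Schwarz and (N3) give $n\mathbb E_Qr_B^2\le C\epsilon_n^2$. Since $n\mathbb E_P\bar\zeta^2\le\mathbb E_P\zeta^2+n(\mathbb E_P\zeta)^2$, this bounds the contribution of the event $n_B\ge(1-\sqrt{\epsilon_n})nq_B$ as claimed.

On the complementary event, the count over units $2,\dots,n$ also falls below this threshold. That count is independent of $\zeta_1$. By Hoeffding's inequality it falls below the threshold with probability at most $e^{-n\epsilon_n/C}$. By Jensen's inequality and symmetry, the complement contributes at most $n^3\,\mathbb E_P\zeta_1^2\,e^{-n\epsilon_n/C}$. The $Q$-average of this tends to zero, because $n\epsilon_n\ge\sqrt n$ eventually. ∎

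### S.3 A lower bound that allows selection

**Lemma 2.** *Let $\mathcal B_n$ be regular. For each $n$, let $\phi_l$ be finitely many functions with $\sum\|\phi_l\|^2\le k$ and $\sup_x\sum\phi_l(x)^2\le Kk$, where $K$ is fixed. With $\Sigma=\sum\phi_l\otimes\phi_l$,*

$$\mathcal R_n(\mathcal B_n)\ge\inf_{B\in\mathcal B_n}\langle a_B,\Sigma(I+\Sigma)^{-1}a_B\rangle-o(1).$$

*The same holds for $\mathcal P_n^\beta$ if the combination $h$ of the $\phi_l$ with independent standard normal coefficients satisfies $\mathbb E\|h\|_\infty=o(\sqrt n\,\epsilon_n)$ and $\mathbb E\|h\|_\beta=o(\sqrt n)$.*

*Proof.* Fix a small $\eta>0$.

*Step 1: the prior.* Rotate the $\phi_l$ to be orthogonal, and discard those with $\|\phi_j\|^2<\eta$. If none remain, the asserted bound is at most $C\eta$. For the remaining $J\le k/\eta$ functions, put

$$e_j=\phi_j/\|\phi_j\|,\qquad s_j=(1-\eta)\min(\|\phi_j\|^2,1/\eta),\qquad t_j=s_j/(1+s_j).$$

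The vector $\mathbf e=(e_j)$ satisfies $|\mathbf e(x)|^2\le Kk/\eta$. Let $\alpha_B=(\langle a_B,e_j\rangle)_j$. Bessel's inequality gives $|\alpha_B|\le C$ and

$$\sum_jt_j\alpha_{B,j}^2\ge\langle a_B,\Sigma(I+\Sigma)^{-1}a_B\rangle-C\eta.\tag{5}$$

Let $\xi_j\sim N(0,s_j)$ independently, and put $h_\xi=\xi^\top\mathbf e$.

*Step 2: the submodel.* Truncate $Z$ at a large level, center it given $(X,S,A)$, and rescale it by a function of $X$. By Assumption 3, this yields a bounded $\psi$ with

$$\mathbb E(\psi\mid X,S,A)=0,\qquad\mathbb E(\psi Z\mid X)=\rho/v,\qquad\mathbb E(\psi^2\mid X)\le(1+\eta)\rho/v.$$

Let $f_\xi$ be $h_\xi/\sqrt n$ clipped to $[-b_n,b_n]$, where $b_n=\epsilon_n/C_\eta$. Define $dP_\xi=\{1+f_\xi(X)\psi\}\,dP_0$.

The law of $(X,S,A)$ is unchanged, so (N3) holds. Computing $\mathbb E_{P_\xi}(Z\mid X)$ shows that $\theta_{P_\xi}-\theta=f_\xi$. Condition (N2) holds if $C_\eta$ is large. Assumption 1 can be met by drawing the potential outcomes independently of $(S,A)$ given $X$. Thus $P_\xi\in\mathcal P_n$ whenever $|\xi|^2\le k$.

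Let $\mathcal D$ denote the data and the external randomization. Let $F(\xi,\mathcal D)$ be the joint density, which is the prior density times $\prod_i\{1+f_\xi(X_i)\psi_i\}$.

*Step 3: a good event.* Put

$$\hat\Gamma=\frac1n\sum_i\psi_i^2\,\mathbf e(X_i)\mathbf e(X_i)^\top,\qquad\tilde\alpha_B=\frac1{n_B}\sum_i(1-S_i)1_B(X_i)\mathbf e(X_i).$$

Let $\mathcal E$ be the event that $\|\hat\Gamma\|\le1+2\eta$ and that every $B\in\mathcal B_n$ has $n_B>0$ and $|\tilde\alpha_B-\alpha_B|\le\eta$. We show that $P_\xi(\mathcal E)\to1$ uniformly in $\xi$.

The bound on $\hat\Gamma$ follows from (T2). Indeed, its mean has norm at most $1+\eta+o(1)$, its summands have norm at most $C_\eta k/n$, and $k\log n=o(n)$. The same argument, with the deterministic bound $C_\eta k$ on the exceptional event, gives $\mathbb E\|\hat\Gamma_0\|\le C$ for $\hat\Gamma_0=n^{-1}\sum\mathbf e(X_i)\mathbf e(X_i)^\top$.

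The vector $n_B\tilde\alpha_B/n$ is an average with mean $q_B\alpha_B$. Symmetrize it with standard normal multipliers and condition on the data. For each $B$, the norm of the symmetrized average has mean at most $(C_\eta k/n)^{1/2}$. It is Lipschitz in the multipliers with constant $(\|\hat\Gamma_0\|/n)^{1/2}$. There are only $e^{o(n)}$ distinct such averages, so Gaussian concentration gives

$$\mathbb E\sup_B|n_B\tilde\alpha_B/n-q_B\alpha_B|\le(C_\eta k/n)^{1/2}+o(1)\,\mathbb E\|\hat\Gamma_0\|^{1/2}\to0.$$

Replacing $\mathbf e$ by 1 gives $\sup_B|n_B/n-q_B|\to0$ in probability, and the claim follows.

*Step 4: a cutoff function.* Fix a procedure. Put $u=(t_j\alpha_{\hat B,j})_j$, which is a function of $\mathcal D$ alone. Define the seminorm

$$|\xi|_*=\max_i|h_\xi(X_i)|/(\sqrt n\,b_n).$$

For $\mathcal P_n^\beta$, use instead $|\xi|_*=\|h_\xi\|_\infty/(\sqrt n\,b_n)+\|h_\xi\|_\beta/\sqrt n$. In that case $|\xi|_*\le1$ implies that no clipping occurs and that $P_\xi\in\mathcal P_n^\beta$.

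In both cases the prior mean of $|\xi|_*$ tends to zero, uniformly in the covariates. In the first case this follows from $\operatorname{Var}h_\xi(x)\le Kk$ and $k\log n=o(n\epsilon_n^2)$. In the second it follows from the hypothesis, since reducing Gaussian variances cannot increase an expected seminorm.

Next, $\sum u_j^2/s_j\le|\alpha_{\hat B}|^2\le C$. For fixed $u\neq0$, a draw from the prior is a standard normal multiple of $u/(\sum u_j^2/s_j)^{1/2}$ plus an independent centered vector. Jensen's inequality therefore gives $|u|_*\le C\,\mathbb E|\xi|_*\to0$. For $l=1,2,3$, let

$$\mathcal G_l=\big\{\xi:\ |\xi|\le\{1-(4-l)\eta/8\}\sqrt k,\ \ |\xi|_*\le l/4\big\}.$$

The variable $|\xi|^2$ has mean at most $(1-\eta)k$ and variance at most $2k/\eta$. Hence $\mathbb P(\xi\in\mathcal G_1)\to1$. For large $n$, a shift by $yu$ with $|y|\le1$ maps $\mathcal G_1$ into $\mathcal G_2$ and $\mathcal G_2$ into $\mathcal G_3$.

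Let $\chi(\xi)$ be the average of $1_{\mathcal G_2}(\xi+yu)$ over a fixed smooth density for $y$ supported in $[-1,1]$. Primes will denote derivatives in $\xi$ along $u$. Then $0\le\chi\le1$, $\chi=1$ on $\mathcal G_1$, and $\chi=0$ off $\mathcal G_3$. The derivatives $\chi'$ and $\chi''$ are bounded by an absolute constant and vanish on $\mathcal G_1$.

*Step 5: the information inequality.* Fix $\mathcal D\in\mathcal E$. On $\mathcal G_3$ no sample point is clipped. Thus $\delta(\xi)=\sqrt n(\hat\theta-\tilde\theta_{\hat B})$ is affine there, with $\delta'=-\tilde\alpha_{\hat B}^\top u$. Put $g=\chi\sqrt F$. Expanding $\int(\delta g-2g')^2\,d\xi\ge0$ and integrating by parts gives

$$\int\delta^2\chi^2F\ge2\tilde\alpha_{\hat B}^\top u\int\chi^2F-4\int(g')^2.$$

Two more integrations by parts give

$$4\int(g')^2=\int F\,\{2(\chi')^2-2\chi\chi''-\chi^2(\log F)''\}.$$

On $\mathcal G_3$, for large $n$,

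$$-(\log F)''=\sum_j\frac{u_j^2}{s_j}+\frac1n\sum_i\frac{\psi_i^2\{u^\top\mathbf e(X_i)\}^2}{\{1+f_\xi(X_i)\psi_i\}^2}\le\sum_j\frac{u_j^2}{t_j}+3\eta|u|^2.$$

Since $2\alpha_{\hat B}^\top u-\sum u_j^2/t_j=\sum t_j\alpha_{\hat B,j}^2$, we obtain

$$\int\delta^2\chi^2F\ge\Big(\inf_B\sum_jt_j\alpha_{B,j}^2-C\eta\Big)\int\chi^2F-C\int_{\mathcal G_1^c}F.$$

Integrate over $\mathcal D\in\mathcal E$. The left side is at most the maximal risk, because $\chi>0$ implies that $P_\xi$ belongs to the model. On the right, $\mathbb E(\chi^21_{\mathcal E})\to1$ and $\mathbb P(\xi\notin\mathcal G_1)\to0$, uniformly over procedures. Apply (5) and let $\eta\downarrow0$. ∎

### S.4 Proof of Theorem 1

*Upper bound.* Choose $(Q,\nu)$ with $U(Q,\nu)\le W+1/n$. With $e_j$ from (4), put

$$T=\sum_j\big(1-\nu/\sqrt{\lambda_j}\big)_+\,e_j\otimes e_j,\qquad g_B=Ta_B.$$

Then $\mathbb E_Qg_B(x)^2=\sum_j(\sqrt{\lambda_j}-\nu)_+^2e_j(x)^2\le C$. Moreover,

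$$\mathbb E_Q\|g_B\|^2=\sum_j(\sqrt{\lambda_j}-\nu)_+^2,\qquad\mathbb E_Q\langle a_B-g_B,h\rangle^2\le\nu^2\|h\|^2\ \text{ for all }h.$$

Since $n\|\ell f\|^2\le(1+\epsilon_n)^2k$ and $W\le C$, Lemma 1 gives risk at most $W+o(1)$.

*Lower bound.* Fix $\eta>0$ and put $\nu_0=(\eta/k)^{1/2}$. The function $\Phi(\lambda)=(\sqrt\lambda-\nu)_+^2$ has derivative $(1-\nu/\sqrt\lambda)_+$, which is Lipschitz with constant $1/(2\nu^2)$. Hence, for positive semidefinite matrices $G$ and $G'$,

$$\operatorname{tr}\Phi(G')\le\operatorname{tr}\Phi(G)+\operatorname{tr}\{\Phi'(G)(G'-G)\}+\frac{\operatorname{tr}(G'-G)^2}{4\nu^2}.\tag{6}$$

To see this, apply the scalar inequality to each pair of eigenvalues, multiply by the squared inner product of the two eigenvectors, and sum.

For $\delta\in(0,1)$, choose $(Q,\nu)$ within $\delta^2$ of the infimum of $U$ over $\nu\ge\nu_0$, with $\nu$ optimal for $Q$ in this range. Put $T=\Phi'(G_Q)$. For any $B\in\mathcal B_n$, replace $Q$ by the mixture that gives weight $1-\delta$ to $Q$ and $\delta$ to $B$. By (6),

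$$-\delta^2\le\delta\{\langle a_B,Ta_B\rangle-\operatorname{tr}(TG_Q)\}+C\delta^2/\nu_0^2.$$

Taking $\delta$ small for the given $n$ yields $\langle a_B,Ta_B\rangle\ge\operatorname{tr}(TG_Q)-\eta$ for all $B$.

Let $s_j=(\sqrt{\lambda_j}/\nu-1)_+$. Optimality of $\nu$ gives $\sum s_j\le k$, with equality unless $\nu=\nu_0$. Therefore

$$\operatorname{tr}(TG_Q)=\operatorname{tr}\Phi(G_Q)+\nu^2\sum_js_j\ge U(Q,\nu)-k\nu_0^2\ge W-\eta.$$

Take $\phi_j=\sqrt{s_j}\,e_j$, so that $\Sigma(I+\Sigma)^{-1}=T$. Since $s_j\le\lambda_j/\nu_0^2$, (4) gives $\sum\phi_j(x)^2\le Ck/\eta$. Lemma 2 now yields $\mathcal R_n\ge W-2\eta-o(1)$. Let $\eta\downarrow0$. ∎

### S.5 Proof of Theorem 2

Write $D=q\,\mathbb E_T[\kappa w(1-w)]$.

**Lemma 3.** *Let $w=w_n$ have $\mathbb E_Tw$ bounded away from zero, and let $0\le\Lambda<\infty$. Suppose that finitely supported distributions $Q=Q_n$ satisfy:*

1. *$p_B-\mathbb E_Tw\to0$ uniformly on the support of $Q$;*
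2. *$\mathbb E_Q\mathbb E_T[\kappa(1_B-w)]=\mathbb E_Q\mathbb E_T[\kappa w(1_B-w)]=0$;*
3. *$n\mathbb E_Q\langle\kappa(1_B-w),\ell f\rangle^2\le\{\Lambda+o(1)\}D$ uniformly over the model, where $f=\theta_P-\theta$.*

*Then the menu $\operatorname{supp}Q$ has risk at most $V_\tau(w)+o(1)$, where $\tau=\Lambda/(1+\Lambda)$.*

*Proof.* Use $g_B=\kappa\{w+\tau(1_B-w)\}/q_B$. The identity

$$(1_B-w)^2=(1-2w)(1_B-w)+w(1-w)\tag{7}$$

and condition 2 give $\mathbb E_Q\|\kappa(1_B-w)\|^2=D$. By Lemma 1, the risk is at most

$$\frac{q\,\mathbb E_T[\kappa w^2]+\{\tau^2+(1-\tau)^2\Lambda\}D}{(q\,\mathbb E_Tw)^2}+o(1).$$

Finally, $\tau^2+(1-\tau)^2\Lambda=\tau$. ∎

*Part (b).* Let $\Psi(p)$ be the infimum of the numerator of $V_\tau(w)$ subject to $\mathbb E_Tw=p$. It is convex. It is also Lipschitz, because shrinking $w$ toward 0 or 1 changes its coverage from $p$ to $p'$ at $L^1$ distance $|p-p'|$.

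For $\tau<1$, $w_\gamma$ is the unique pointwise minimizer of $\kappa\{\tau w+(1-\tau)w^2\}-\gamma w$ wherever $\kappa>0$, which holds $\mathbb P_T$-almost surely. Its coverage increases continuously from 0 to 1 with $\gamma$. Thus $\Psi(p)$ is attained exactly by a function of the form (2). For $\tau=1$ it is attained by thresholding $\kappa$ and splitting ties. In particular, the minimum $V_\tau^*$ exists.

At an interior minimizer $p$ of $\Psi(p)/p^2$, all nearby $p'$ satisfy

$$\Psi(p')\ge\Psi(p)\,p'^2/p^2\ge\Psi(p)+\{2\Psi(p)/p\}(p'-p).$$

By convexity, $\gamma=2\Psi(p)/p$ is a subgradient of $\Psi$ at $p$. The minimizer therefore equals $w_\gamma$ for this $\gamma$, which is (3).

*Part (a), lower bound.* The minimum over $\nu$ of $(\sqrt\lambda-\nu)_+^2+s\nu^2$ is $\lambda s/(1+s)$. Hence

$$U(Q,\nu)\ge\sum_j\frac{s_j}{1+s_j}\lambda_j\qquad\text{whenever }s_j\ge0,\ \sum_js_j\le k.\tag{8}$$

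Partition $\mathcal X$ into $J$ cells, on each of which $\kappa$ varies by at most $\eta$. Let $\Pi$ project onto the span of $\kappa$ times the cell indicators. At most $N$ eigenvalues are nonzero. Take $s_j=\sqrt k/J$ for $j\le J$ and $s_j=(k-\sqrt k)/N$ for $J<j\le N$. By (8) and Ky Fan's maximum principle,

$$U(Q,\nu)\ge\mathbb E_Q\big\{(1-\tau)\|\Pi a_B\|^2+\tau\|a_B\|^2\big\}-o(1).$$

Let $w_B$ be the conditional target probability of $B$ given the cell. Then $\mathbb E_Tw_B=p_B$. Also, $\mathbb E_T[\kappa(1_B-w_B)]$ and $\mathbb E_T[\kappa w_B(1_B-w_B)]$ are at most $\eta$ in absolute value. With $b=\kappa w_B/q_B$, it follows that

$$\|\Pi a_B\|^2\ge2\langle a_B,b\rangle-\|b\|^2\ge V_0(w_B)-C\eta,\qquad\|a_B\|^2\ge V_1(w_B)-C\eta.$$

By admissibility and the continuity of $\Psi$, we get $W\ge V_\tau^*-C\eta-o(1)$. The menus are regular, so Theorem 1 applies. Let $\eta\downarrow0$.

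*Part (a), upper bound.* Let $w$ attain $V_\tau^*$. Using (T1), choose $B_1,\dots,B_N$ in turn so that $1_{B_j}-w$ is orthogonal in $L^2(\mathbb P_T)$ to $1$, $\kappa$, $\kappa w$ and every $\kappa(1_{B_i}-w)$ with $i<j$.

If $\tau=1$, use $B_1$ alone, since $V(B_1)=V_1(w)$. Otherwise let $Q$ be uniform on the $N$ sets. The functions $\kappa(1_{B_j}-w)$ are orthogonal for $\langle\cdot,\cdot\rangle$, and each has squared norm $D$ by (7). Bessel's inequality gives condition 3 of Lemma 3 with $\Lambda=\lim k/N=\tau/(1-\tau)$. The other two conditions hold by construction. ∎

### S.6 Proof of Theorem 3: sufficiency

Admissibility gives $\inf_{B\in\mathcal B_n}V(B)\ge V_1^*-o(1)$.

*Part (a).* This is Theorem 2 with $\tau=1$.

*Part (b).* By (T3), the menu has an $\eta$-net in $L^1(\mathbb P_T)$ with $M=k^{o(1)}$ members. Every $a_B$ is within squared distance $C\eta$ of the span of $\kappa$ times their indicators. Take $s_j=k/M$ for $j\le M$ in (8). Ky Fan's principle gives $W\ge\inf_BV(B)-C\eta-o(1)$. Apply Theorem 1 and let $\eta\downarrow0$.

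*Parts (c) and (d).* Trees pick out at most $\{8d(n+1)\}^m=e^{o(n)}$ subsets of $n$ points, so the menus are regular. Fix a small $\eta>0$. Take a smooth function with values in $[0,1]$, supported in $(0,1)$ and equal to 1 on $[\eta,1-\eta]$. For a dyadic box $R$, let $\varphi_R$ be its tensor product rescaled to $R$.

A tree set $B$ is a disjoint union of at most $m$ boxes. Discard those of volume below $\eta/m$. In each remaining box, with sides $l_i$, keep the cells it contains from the dyadic grid with sides in $(\eta l_i/2,\eta l_i]$. The kept cells are disjoint. Each has volume at least $2^{-J}$, for an integer $J$ with $2^J\le C_\eta m$.

Let $x_R$ be the center of $R$, and put $b_B=\sum\kappa(x_R)\varphi_R/q_B$, summed over the kept cells. This function is uniformly bounded. Outside a set of volume $(4d+1)\eta$, it differs from $a_B$ by at most $C$ times the oscillation of $\kappa$ at distance $\eta\sqrt d$. Since $X$ has a density, $\|a_B-b_B\|^2\le\delta(\eta)$ uniformly, where $\delta(\eta)\to0$ as $\eta\to0$.

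We apply Lemma 2 to the functions $\phi_R=\varphi_R/\sqrt{\eta|R|}$, over all dyadic boxes with $|R|\ge2^{-J}$. The ridge regression identity states that

$$\langle a,(I+\Sigma)^{-1}a\rangle=\min_{c}\Big\{\big\|a-\sum c_R\phi_R\big\|^2+\sum c_R^2\Big\}.$$

The coefficients of $b_B$ have $\sum c_R^2\le C\eta$, so

$$\langle a_B,\Sigma(I+\Sigma)^{-1}a_B\rangle\ge V(B)-\delta(\eta)-C\eta.$$

It remains to check the hypotheses of Lemma 2, after which we let $\eta\downarrow0$. Index the shape of a box by $\mathbf j$, where its sides are $2^{-j_i}$, and put $|\mathbf j|=\sum j_i$. Boxes of one shape are disjoint, so

$$\sum_R\phi_R(x)^2\le\eta^{-1}\sum_{|\mathbf j|\le J}2^{|\mathbf j|}\le C_\eta\,m(\log m)^{d-1}.$$

In (c) this is $o(k)$, which gives both hypotheses. In (d), use the auxiliary value $k=\sqrt n$, for which the same is true because $m=o(n^{1/3})$. In addition,

$$\mathbb E\|h\|_\beta^2\le C_\eta\sum_{|\mathbf j|\le J}2^{|\mathbf j|+2\beta\max_ij_i}\le C_\eta\,m^{2\beta+1}=o(n),$$

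$$\mathbb E\|h\|_\infty\le C_\eta\sum_{|\mathbf j|\le J}2^{|\mathbf j|/2}\sqrt{J+1}\le C_\eta\sqrt m\,(\log m)^d=o(\sqrt n\,\epsilon_n).$$

This verifies the remaining hypotheses. ∎

### S.7 Proof of Theorem 3: necessity

**Lemma 4.** *Suppose Assumption 4 holds. Let $0<\omega<1$, $0\le\tau<1$ and $\eta=(1-\tau)\omega(1-\omega)\gamma/8$. Let $E\subset\{|\kappa-\gamma|<\eta\}$ have sufficiently small positive target mass. Then there is a set $B_0$, disjoint from $E$, such that $w=1_{B_0}+\omega1_E$ has $\mathbb E_Tw=p$ and $V_\tau(w)<V_1^*$.*

*Proof.* Replacing $1_{B_\gamma}$ by $\omega$ on $E$ changes the coverage by at most $\mathbb P_T(E)$. Restore it by adding or removing a subset of $\{|\kappa-\gamma|<\eta\}\setminus E$. This is possible because the band has positive mass on both sides of $\gamma$. Then

$$\mathbb E_T[\kappa(w-1_{B_\gamma})]=\mathbb E_T[(\kappa-\gamma)(w-1_{B_\gamma})]\le2\eta\,\mathbb P_T(E).$$

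Passing from $V_1(w)$ to $V_\tau(w)$ lowers the numerator by $(1-\tau)\,\mathbb E_T[\kappa w(1-w)]\ge4\eta\,\mathbb P_T(E)$. ∎

In each part, suppose the stated condition fails. We work along a subsequence on which the relevant ratio is at least some $c>0$. Off the subsequence, any admissible one-set menus of the required type will do. In (b)–(d) we verify Lemma 3 with $\omega$ and $\Lambda$ that do not depend on $E$. We can therefore choose $E$ afterwards, by Lemma 4 with $\tau=\Lambda/(1+\Lambda)$, and obtain a limiting risk below $V_1^*$.

*Part (a).* Use $\lfloor ck\rfloor$ sets in Theorem 2. Lemma 4 gives $V_\tau^*<V_1^*$ for $\tau=1/(1+c)$.

*Part (b).* Choose a prime $z$ with $\log z>2/c$. Put $\omega=1/z$, $r=\lceil\log k/\log z\rceil$ and $M=z^r\ge k$. By (T1), split $E$ into cells $E_y$, indexed by $y\in\mathbb F_z^r$, with equal values of $\mathbb P_T(E_y)$ and equal values of $\mathbb E_T[\kappa1_{E_y}]$. Let $B$ be the union of $B_0$ and the cells indexed by a uniformly random affine hyperplane.

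Any shattered points must lie in cells with affinely independent indices. The VC dimension is therefore at most $r+1$, which is at most $c\log k$ for large $n$. Every $B$ has coverage $p$, and $\mathbb E_Q1_B=w$, so conditions 1 and 2 hold.

The $M$ inclusion indicators have mean $\omega$, a constant sum and equal pairwise covariances. Their covariance matrix thus has norm $\omega(1-\omega)M/(M-1)$. By Bessel's inequality, for every $h$,

$$\mathbb E_Q\langle\kappa(1_B-w),h\rangle^2\le\frac{\omega(1-\omega)M}{M-1}\sum_y\langle\kappa1_{E_y},h\rangle^2\le\frac{D\|h\|^2}{M-1}.$$

Condition 3 holds with $\Lambda=1$.

*Parts (c) and (d).* Take $\omega=1/2$ and put $t_0=p_t(x_0)$. Let $E$ be a small dyadic cube at $x_0$ on which $t_0/2\le p_t\le2t_0$ and $\gamma/2\le\kappa\le3\gamma/2$. Then $D\ge q\gamma t_0|E|/16$.

Approximate $B_0$ in target measure by sets $B_{0,n}$, disjoint from $E$, that are unions of cells of dyadic grids with at most $m/2$ cubes. Put $w_n=1_{B_{0,n}}+\frac12 1_E$. Then $\mathbb E_Tw_n\to p$ and $V_\tau(w_n)\to V_\tau(w)$. Inside $E$ we use at most $m/2$ further leaves to form

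$$1_B=w_n+\frac12\sum_R\varsigma_Rh_R.$$

Here the boxes $R$ partition $E$, the $\varsigma_R$ are independent random signs, and $h_R$ is $\pm1$ on $R$ and zero elsewhere. Condition 2 holds because the signs have mean zero. In both constructions below, $h_R$ integrates to zero along a side of $R$ whose length tends to zero uniformly. Uniform continuity of $p_t$ then gives condition 1.

For (c), choose $J$ with $m/4<2^{J+d}\le m/2$. There are $n_J=\binom{J+d-1}{d-1}$ partitions of $E$ into congruent dyadic boxes of volume $2^{-J}|E|$. Pick one uniformly at random, and let $h_R$ be the tensor product Haar function of $R$. These functions are orthogonal under Lebesgue measure, including across different partitions. Using $\|h\|^2\ge q\int_Eh^2p_t/\kappa$, we find

$$\mathbb E_Q\langle\kappa(1_B-w_n),h\rangle^2\le\frac{q^2|E|}{4\cdot2^Jn_J}\int_Eh^2p_t^2\le\frac{12D\|h\|^2}{2^Jn_J}.$$

Since $2^Jn_J\ge m(\log m)^{d-1}/C\ge ck/C$, condition 3 holds with $\Lambda$ independent of $E$.

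For (d), cut $E$ along the first coordinate into $M=\lfloor m/2^{\beta+1}\rfloor$ equal slabs $R$. Cut each slab into $2^\beta$ equal pieces along the same coordinate. On piece $i=0,\dots,2^\beta-1$, let $h_R$ be $-1$ raised to the binary digit sum of $i$. By Prouhet's identity, $h_R$ annihilates polynomials in $x_1$ of degree less than $\beta$. Taylor's formula and Cauchy–Schwarz give

$$\Big(\int h_Rfp_t\Big)^2\le M^{-2\beta}|R|\int_R|\partial_1^\beta(fp_t)|^2.$$

Sum over the slabs, and use $\ell=1$, $\|f\|_\beta\le1$ and the smoothness of $p_t$ near $x_0$. This yields

$$n\,\mathbb E_Q\langle\kappa(1_B-w_n),f\rangle^2\le C\,n\,|E|\,M^{-2\beta-1}.$$

Along the subsequence, $nM^{-2\beta-1}$ is bounded. Since $|E|\le16D/(q\gamma t_0)$, condition 3 again holds with $\Lambda$ independent of $E$. ∎

## References

Aronow, P. M. (2016). Local average causal effects and superefficiency. arXiv:1601.01413.

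Bakhvalov, N. S. (1959). On the approximate calculation of multiple integrals. *Vestnik Moskovskogo Universiteta* 4, 3–18.

Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Chen, R., Chen, G. and Yu, M. (2021). A generalizability score for aggregate causal effect. arXiv:2106.14243.

Crump, R. K., Hotz, V. J., Imbens, G. W. and Mitnik, O. A. (2006). Moving the goalposts: addressing limited overlap in the estimation of average treatment effects by changing the estimand. NBER working paper.

Crump, R. K., Hotz, V. J., Imbens, G. W. and Mitnik, O. A. (2009). Dealing with limited overlap in estimation of average treatment effects. *Biometrika* 96, 187–199.

Dawid, A. P. (1994). Selection paradoxes of Bayesian inference. In *Multivariate Analysis and Its Applications*, IMS Lecture Notes 24, 211–220.

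Dvoretzky, A., Wald, A. and Wolfowitz, J. (1951). Relations among certain ranges of vector measures. *Pacific Journal of Mathematics* 1, 59–74.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 59–79.

Harshaw, C., Sävje, F., Spielman, D. and Zhang, P. (2019). Balancing covariates in randomized experiments with the Gram–Schmidt walk design. arXiv:1911.03071.

Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory A* 69, 217–232.

Kallus, N. (2020). On the optimality of randomization in experimental design. arXiv:2005.03151.

Khan, S. and Ugander, J. (2022). Doubly-robust and heteroscedasticity-aware sample trimming for causal inference. arXiv:2210.10171.

Li, F., Morgan, K. L. and Zaslavsky, A. M. (2018). Balancing covariates via propensity score weighting. *Journal of the American Statistical Association* 113, 390–400.

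Liu, B., McGrath, S., Hou, Y., Stuart, E. A. and Parikh, H. (2026). Characterizing underrepresentation when generalizing causal survival estimates. arXiv:2611.11923.

Parikh, H., Ross, R., Stuart, E. A. and Rudolph, K. E. (2025). Who are we missing? A principled approach to characterizing the underrepresented population. *Journal of the American Statistical Association*.

Pinsker, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Problems of Information Transmission* 16, 120–133.

Poirier, A. and Słoczyński, T. (2024). Quantifying the internal validity of weighted estimands. arXiv:2404.14603.

Roth, K. F. (1954). On irregularities of distribution. *Mathematika* 1, 73–79.

Traskin, M. and Small, D. S. (2011). Defining the study population for an observational study to ensure sufficient overlap: a tree approach. *Statistics in Biosciences* 3, 94–118.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* 12, 389–434.

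Wu, C.-F. (1981). On the robustness and efficiency of some randomized designs. *Annals of Statistics* 9, 1168–1177.
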